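# Tight Space Bounds for Deterministic Approximate Counters from Historyless Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate counting was invented to save memory, yet deterministic approximate counters in shared memory have been studied mainly for their step complexity. We determine how many base objects they need. Fix $k>1$ and consider a linearizable $k$-multiplicative-accurate counter that is shared by $n\ge2$ processes and incremented at most $m$ times. We prove that the optimal number of historyless base objects, of unrestricted size, is
$$\Theta\Big(\min\Big\{n,\ \sqrt{n\log(1+m/n)}\Big\}\Big).$$
The lower bound holds for obstruction-free implementations and improves the previous bound of $\Omega(\min\{n,\log m\})$. The matching algorithm is wait-free and uses registers and readable swap objects. With registers alone, we obtain an upper bound of $O(\min\{n,(n\log(1+m/n))^{3/5}\})$.

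## I. Introduction

A shared object can often be implemented more cheaply if its operations may return approximate answers. For counters, the most familiar saving is in memory: Morris's sequential randomized counter [1] estimates a count of at most $m$ with $O(\log\log m)$ bits.

A concurrent counter needs memory for a second reason. A slow process may overwrite the work of faster ones, however large the overwritten location is. The usual remedy gives each of the $n$ processes a location of its own. In this paper, we ask whether an approximate counter, which can afford to lose some increments, can do with fewer locations, and how few.

A counter has two operations, *CounterIncrement* and *CounterRead*. It is *$k$-multiplicative-accurate* if a read that follows $v$ increments returns a value between $v/k$ and $kv$. It is *$m$-bounded* if it only has to be correct in executions with at most $m$ increments. The number of reads is not limited.

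### A. Related Work

Jayanti, Tan and Toueg [2] proved that an unbounded exact counter needs $n-1$ historyless objects. Aspnes, Censor-Hillel, Attiya and Hendler [3] extended their perturbation argument to objects of restricted use: an object that can be perturbed $\ell$ times needs $\Omega(\min\{n,\ell\})$ historyless objects. For an exact $m$-bounded counter, this gives $\Omega(\min\{n,\sqrt m\})$.

Hendler, Khattabi, Milani and Travers [4] studied the step complexity of deterministic $k$-multiplicative-accurate counters and max registers. They showed that the $m$-bounded counter is $\Theta(\log_k m)$-perturbable. The resulting space bound, $\Omega(\min\{n,\log_k m\})$, is the best we know of. Johnen, Khattabi, Milani and Welch [5] continued the study of step complexity for bounded approximate counters. The counter of [4] and the exact counter of Aspnes, Attiya and Censor-Hillel [6] both use $\Omega(n)$ base objects.

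The closest result for another object is by Helmi, Higham, Pacheco and Woelfel [7], who proved that one-shot timestamps have space complexity $\Theta(\sqrt n)$. Like their algorithm, ours opens a new register only after seeing evidence of many operations. We also use local batching with growing thresholds [4], double collects [8], and the technique of rewriting an array until all its cells agree (see, e.g., [9]).

Our lower bound is a covering argument [10] in which many processes cover each object, as in [7], [11]. It leaves a process poised at an object before that object is modified, much as clones are left behind in [12].

### B. Our Contribution

Throughout, $k>1$ is fixed, $n\ge2$, $m\ge1$, and hidden constants may depend on $k$. Let
$$\Lambda=n\log_2(1+m/n).$$
Note that $\Lambda=\Theta(m)$ when $m\le n$.

*Upper bounds.* We give a deterministic wait-free linearizable $m$-bounded $k$-multiplicative-accurate counter from $O(\min\{n,\sqrt\Lambda\})$ registers and readable swap objects (Theorem III.10). A variant uses $O(\min\{n,\Lambda^{3/5}\})$ registers and nothing else (Theorem IV.2). As far as we know, these are the first deterministic counters from historyless objects that achieve constant accuracy with $o(n)$ objects while allowing every process to increment. Both algorithms store very large values, and we do not claim that their increments are fast.

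*Lower bound.* Every deterministic obstruction-free linearizable implementation from historyless objects uses $\Omega(\min\{n,\sqrt\Lambda\})$ of them (Theorem V.2). This matches the first algorithm for all $n$ and $m$.

For example, when $m=n^2$, exact counting needs $\Theta(n)$ historyless objects, and counting within one percent needs $\Theta(\sqrt{n\log n})$. The previous lower bound for the latter was $\Omega(\log n)$. Sublinear space is possible exactly when $m=2^{o(n)}$.

## II. Model and Preliminaries

We use the asynchronous shared memory model of [4]. There are $n$ deterministic processes, any of which may crash. In a step, a process applies one primitive to one base object. A primitive is *nontrivial* if it can change the value of the object. A process *covers* an object if its next step applies a nontrivial primitive to it.

An object is *historyless* if every nonempty sequence of nontrivial primitives leaves it with the same value as the last primitive alone would. Registers and test&set bits are historyless. So is a *swap object*, which supports *read* and *swap*; the latter stores a value and returns the previous one.

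The *space complexity* of an implementation is its number of base objects. Their size is not restricted.

An implementation is *linearizable* [13] if all completed operations, and some pending ones, can be assigned points in their execution intervals so that the resulting sequence meets the specification. It is *wait-free* if every operation finishes in finitely many of its own steps. It is *obstruction-free* if this holds whenever the operation runs alone.

We use two known constructions.

- A max register with $r$ possible values has a wait-free linearizable implementation from $O(r)$ registers [6]. We treat it as atomic.
- An exact counter has a wait-free linearizable implementation from $n$ registers: each process writes its own count, and a reader adds them up.

## III. A Space-Optimal Bounded $k$-multiplicative-accurate Counter

Algorithm 1 has two layers. The lower layer is a procedure *Report*, each call of which returns a set of calls. This set may miss calls that have already finished, but only a small fraction of them. The upper layer turns these sets into estimates and publishes the estimates in a max register.

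Let $\delta=\min\{k-1,1\}/4$. The algorithm has two integer parameters, $c\ge1$ and $L\ge 9c/\delta$. In particular, $L\ge2c$.

**Algorithm 1:** $k$-multiplicative-accurate $m$-bounded counter.

```
Shared variables
   M: max register with values in Γ, initially 0
   Buf[1..L]: registers, initially ⊥
   Rel[1..L]: swap objects, initially ⊥
   Log[1], Log[2], ...: registers, initially empty
Persistent local variables
   count, initially 0;  limit, initially 1

 1 CounterRead(): return M.read()

 2 CounterIncrement():
 3   count ← count + 1
 4   if count = limit then
 5     u ← new identifier, carrying w_u = limit and y_u = M.read()
 6     S ← Report(u)
 7     x ← max over p ∈ S of  y_p + w({q ∈ S : y_q ≥ y_p})
 8     M.write(largest element of Γ that is at most x)
 9     limit ← 2^class(M.read());  count ← 0

10 Report(u):
11   loop
12     σ ← Scan();  j ← lev(σ)
13     if σ certifies some α with u ∈ calls(α) then return calls(σ)
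14     if σ is light then
15         if calls(σ.Buf[a]) ≠ calls(σ) for some a then Buf[a].write(σ)
16         else return calls(σ)
17     else if j ≥ 1 and some σ.Rel[a] does not know σ.Log[j] then Rel[a].swap(σ)
18     else Log[j+1].write(σ)
```

Lines 15 and 17 use the smallest suitable index $a$. We analyze the algorithm with an infinite array *Log*, and show that only a short prefix of it is accessed.

### A. The *Report* procedure

While few calls are new, they are recorded in *Buf*, where they may later be overwritten. Once $c$ calls are new, processes extend *Log* until they can prove that some recent information will never be lost. The array *Rel* makes such proofs appear quickly.

*Views.* A *Scan* repeatedly reads *Buf*, *Rel*, and *Log* up to its first empty cell, until two consecutive passes agree. No value is stored twice, and the nonempty cells of *Log* form a prefix. So the result is a snapshot of the three arrays at the last step of the first of these two passes.

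The scan returns a *view*, which we regard as taken at that step. A view consists of:

- the identifier of the call, including $w_u$ and $y_u$;
- the call's previous view, if any;
- the response of the swap that stored the previous view, if there was such a swap;
- the snapshot.

We regard $\bot$ as a view that belongs to no call and is taken before the execution starts.

A view $\sigma$ *sees* the views in its snapshot. It *knows* itself, $\bot$, and every view nested in it at any depth. We write $\mathrm{calls}(\sigma)$ for the set of calls that have a view known to $\sigma$.

The *level* $\mathrm{lev}(\sigma)$ is the number of nonempty cells of *Log* in the snapshot, and $\mathrm{lev}(\bot)=-1$. Levels never decrease with time, so a view of lower level is taken earlier. Every view stored in $Log[i]$ has level $i-1$.

An *update* is a write or swap in line 15, 17 or 18. A view is *pending* from the time it is taken until an update stores it. We often use the fact that **views pending at the same time belong to different calls**.

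The following notions are defined together, by induction on the time at which $\sigma$ is taken. All of them can be computed from $\sigma$.

**Definition III.1.** Every view *certifies* $\bot$. A view $\sigma$ also certifies an earlier heavy view $\alpha$ if there are a cell $X$ of *Rel* or *Log*, views $\mu,\nu$ known to $\sigma$, and views $v_0,\dots,v_\ell$ with $\ell\ge0$, such that:

1. $\mathrm{lev}(\nu)\ge\mathrm{lev}(\mu)+2$;
2. $\mu$ sees $v_0$ in $X$, and $\nu$ sees $v_\ell$ in $X$;
3. for $1\le z\le\ell$, some view known to $\sigma$ records that the swap storing $v_z$ returned $v_{z-1}$;
4. all of $v_0,\dots,v_\ell$ know $\alpha$.

For $\sigma\ne\bot$, let $\mathrm{base}(\sigma)$ be a view of maximum level certified by $\sigma$, with ties broken by a fixed rule. Let $b(\sigma)$ be its level. A call is *fresh* for $\sigma$ if either

- it lies in $\mathrm{calls}(\sigma)\setminus\mathrm{calls}(\mathrm{base}(\sigma))$, or
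- $\sigma$ sees one of its views in *Buf*, and $\mathrm{base}(\sigma)$ does not see that view.

The view $\sigma$ is *heavy* if at least $c$ calls are fresh for it, and *light* otherwise.

Only light views are written to *Buf*. Only heavy views are stored in *Rel* and *Log*.

### B. The counter operations

Let $N=\lceil n/\delta\rceil$. Let $\mathrm{class}(y)$ be the largest integer $g\ge0$ with $2^gN\le y$, or $0$ if there is none.

The set $\Gamma$ consists of $0$ and those integers $\lceil(1+\delta)^i\rceil$, $i\ge0$, that are at most $m$. It has $O(\log(m+1))$ elements. Rounding an integer in $[1,m]$ down to $\Gamma$ loses a factor of at most $1+\delta$.

An execution of lines 5–8 is a *flush*. It *starts* at its read of $M$ and *ends* at its write to $M$. We identify a flush with its call $u$ of *Report*, whose identifier is made unique by a process name and a sequence number. Its *weight* $w_u$ is the number of increments it accounts for, and $w(S)$ is the total weight of a set $S$.

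The *tag* $y_u$ lets line 7 add an old estimate to the weight of flushes that started after that estimate was published. We use this to obtain linearizability for $k$ close to $1$.

### C. Proof

#### 1) Wait-freedom and technical lemmas

Fix an execution. Let $T$ be any upper bound on the number of calls of *Report*; for instance, $m$ is one.

**Lemma III.1.** *Suppose that $\sigma\neq\bot$ certifies $\alpha$. Then $\mathrm{lev}(\alpha)<\mathrm{lev}(\sigma)$, and every view that knows $\sigma$ certifies $\alpha$. Moreover, $\sigma$ and all later views know $\alpha$.*

*Proof.* This is clear for $\alpha=\bot$. Otherwise, in the notation of Definition III.1, $\mathrm{lev}(\alpha)\le\mathrm{lev}(\mu)\le\mathrm{lev}(\sigma)-2$. The same witnesses serve for every view that knows $\sigma$.

Since no value is stored twice, $X$ holds only $v_0,\dots,v_\ell$ between $\mu$ and $\nu$. Every view of level $\mathrm{lev}(\mu)+1$ is taken in this period, so it knows $\alpha$. Every view of higher level sees one of these views in $Log[\mathrm{lev}(\mu)+2]$. ∎

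For a heavy view $\sigma$, let $\mathrm{busy}(\sigma)$ consist of the calls in $\mathrm{calls}(\sigma)$ that either lie outside $\mathrm{calls}(\mathrm{base}(\sigma))$ or apply an update between $\mathrm{base}(\sigma)$ and $\sigma$. Fresh calls are busy, so $|\mathrm{busy}(\sigma)|\ge c$. The next lemma shows that it takes many calls to delay a certificate.

**Lemma III.2.** *If $\sigma$ is heavy and $d=\mathrm{lev}(\sigma)-b(\sigma)$, then $|\mathrm{busy}(\sigma)|\ge cd/5$.*

*Proof.* We may assume $d\ge5$. Write $j=\mathrm{lev}(\sigma)$ and $b=b(\sigma)$. Let $\pi_j=\sigma$, and for $i=j,\dots,1$ let $\pi_{i-1}$ be the view that $\pi_i$ sees in $Log[i]$. Then $\pi_i$ has level $i$. By lines 17–18, for $1\le i<j$, every view that $\pi_i$ sees in *Rel* knows $\pi_{i-1}$. The view $\alpha=\pi_{b+1}$ is heavy and has level greater than $b$, so $\sigma$ does not certify it.

Fix a cell $Rel[a]$ and an index $i\in\{b+2,b+4,\dots\}$ with $i+2\le j$. Let $v_0,\dots,v_\ell$ be the successive values of this cell from $\pi_i$ to $\pi_{i+2}$. Then $v_0$ knows $\alpha$. For $z\ge1$, call $v_z$ *acknowledged* if $\sigma$ knows the next view of the same call. That next view records the response $v_{z-1}$. We select one of $v_1,\dots,v_\ell$ as follows.

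- If some $v_z$ with $z\ge1$ is not acknowledged, select the last one. It is known to $\sigma$, because either $\pi_{i+2}$ sees it or $v_{z+1}$ is acknowledged. Thus it is the last view of its call that $\sigma$ knows.
- Otherwise, some $v_z$ does not know $\alpha$, since $\sigma$ does not certify $\alpha$. Select the first one. The swap storing it returned a view that knows $\alpha$. Thus it is the last view of its call that does not know $\alpha$.

In both cases the selected view belongs to a busy call. Different pairs $(a,i)$ select different views, and a call has at most one view of each kind. Hence
$$|\mathrm{busy}(\sigma)|\ge\frac L2\Big\lfloor\frac{d-2}2\Big\rfloor\ge\frac{c(d-3)}2\ge\frac{cd}5.\qquad∎$$

**Lemma III.3.** *Let $\lambda>0$, and suppose that $|\mathrm{busy}(\sigma)|\ge\lambda(\mathrm{lev}(\sigma)-b(\sigma))$ for every heavy view $\sigma$. Then no cell of Log with index greater than $4T/\lambda$ is written.*

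*Proof.* Let $\sigma$ be written to $Log[\mathrm{lev}(\sigma)+1]$. Taking bases repeatedly gives views $\bot=\gamma_0,\gamma_1,\dots,\gamma_r=\sigma$ with $\gamma_{i-1}=\mathrm{base}(\gamma_i)$. All but $\gamma_0$ are heavy, and each knows its predecessor.

Consider a call $u\in\mathrm{calls}(\sigma)$ and the least $i$ with $u\in\mathrm{calls}(\gamma_i)$. If $i+2\le r$, then by Lemma III.1 every view from $\gamma_{i+2}$ on knows $\gamma_{i+1}$, and therefore certifies $\gamma_i$. By line 13, $u$ applies at most one update after $\gamma_{i+2}$. So $u$ can be busy only for $\gamma_i,\gamma_{i+1},\gamma_{i+2}$ and one further member of the sequence. It follows that
$$\lambda(\mathrm{lev}(\sigma)+1)\le\sum_{i=1}^r|\mathrm{busy}(\gamma_i)|\le4T.\qquad∎$$

**Lemma III.4.** *Algorithm 1 is wait-free.*

*Proof.* It suffices to show that there are finitely many updates. Then every scan terminates, and each loop iteration that does not return applies an update.

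A call writes each cell of *Log* at most once. By Lemmas III.2 and III.3, *Log* therefore stops changing. Call a view *outdated* if its presence in *Rel* satisfies the test of line 17 for the final contents of *Log*. Views taken after *Log* stops changing are not outdated, so eventually no more outdated views are stored. After that, a call that updates $Rel[a]$ never finds it outdated again. So *Rel* is updated finitely often.

Suppose that $Buf[a]$ is written infinitely often. Let $z\le T$ be least such that infinitely many views $\sigma$ with $|\mathrm{calls}(\sigma)|=z$ are written there. Some call performs infinitely many of these writes. By line 15, between any two of them a view with fewer than $z$ calls is written to $Buf[a]$. This contradicts the choice of $z$. ∎

We now bound the number of lost calls. The *final view* of a call is the view at which it returns.

**Lemma III.5.** *Let $\sigma$ be a view, and let $I$ be a time interval that ends no later than $\sigma$. Let $A$ be the number of calls in $\mathrm{calls}(\sigma)$ that are in progress at some time in $I$. Then at most $\delta A$ calls take their final view in $I$ and are missing from $\mathrm{calls}(\sigma)$.*

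*Proof.* By Lemma III.1, no missing call returns in line 13. List the views in $I$ at which calls return in line 16, in order of time. Split the list into maximal runs along which $\mathrm{calls}(\cdot)$ is nondecreasing under inclusion. Let $\rho_1,\dots,\rho_r$ be the last views of the runs; we may assume $r\ge1$.

Every call that returns in run $i$ lies in $\mathrm{calls}(\rho_i)$. The view $\rho_i$ is light, and $\sigma$ knows $\mathrm{base}(\rho_i)$. So each run contributes fewer than $c$ missing calls.

*The last run.* Suppose that $\mathrm{calls}(\rho_r)\not\subseteq\mathrm{calls}(\sigma)$. Let $\tau$ be the earliest view after $\rho_r$ that $\sigma$ knows. At $\rho_r$, every view in *Buf* has call set $\mathrm{calls}(\rho_r)$, so $\sigma$ knows none of them. Hence the $L$ views that $\tau$ sees in *Buf* were stored after $\rho_r$. By the choice of $\tau$, they were taken before $\rho_r$. They were thus all pending at $\rho_r$, which gives $A\ge L$. In any case, the last run contributes at most $cA/L$ missing calls.

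*The other runs.* For $i<r$, let $\tau_i$ be the earliest light view after $\rho_i$ with $\mathrm{calls}(\rho_i)\not\subseteq\mathrm{calls}(\tau_i)$. It is taken no later than $\rho_{i+1}$. The $L$ views it sees in *Buf* are light, and their call sets do not contain $\mathrm{calls}(\rho_i)$. As above, they were taken before $\rho_i$ and stored after it, so they belong to $L$ distinct calls.

Since $\tau_i$ is light, $\mathrm{base}(\tau_i)$ sees more than $L-c\ge L/2$ of these views. Let $E_i$ be the set of calls owning the ones it sees. These calls are counted in $A$, because they are in progress at $\rho_i$ and $\sigma$ knows $\mathrm{base}(\tau_i)$. Also, $\mathrm{base}(\tau_i)$ follows $\rho_i$, so
$$\mathrm{lev}(\rho_i)\le b(\tau_i)<\mathrm{lev}(\tau_i)\le\mathrm{lev}(\rho_{i+1}).\tag{1}$$

*Claim. Every light view $\tau$ taken after $\tau_i$ has $b(\tau)\ge\mathrm{lev}(\rho_i)$.*

Let $\tau$ be the earliest counterexample. Its base precedes $\rho_i$, and all of *Buf* has been rewritten since $\rho_i$. So every view $v$ that $\tau$ sees in *Buf* belongs to a call that is fresh for $\tau$.

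Each such $v$ is light and has $b(v)\le b(\tau)<\mathrm{lev}(\rho_i)$. By (1) and the choice of $\tau$, it precedes $\tau_i$. Thus $v$ is either seen by $\tau_i$ in *Buf* or pending at $\tau_i$. A call has at most one view of each kind, so at least $L/2\ge c$ calls are fresh for $\tau$. This contradicts the lightness of $\tau$ and proves the claim.

Now suppose that a call $u$ lies in $E_i$, $E_g$ and $E_{g'}$, where $i+3\le g<g'$. It writes to *Buf* between $\rho_g$ and $\tau_g$, and again after $\rho_{g'}$. The light view $\tau$ stored by the second write is taken after the first write, hence after $\tau_{g-1}$. By the claim and (1),
$$b(\tau)\ge\mathrm{lev}(\rho_{g-1})>\mathrm{lev}(\rho_{i+1})\ge\mathrm{lev}(\tau_i).$$
So $\mathrm{base}(\tau)$ follows $\tau_i$ and knows $\mathrm{base}(\tau_i)$. But then $u\in\mathrm{calls}(\mathrm{base}(\tau))$, and $u$ would have returned at $\tau$ in line 13.

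Each call therefore lies in at most four of the sets $E_i$, so $(r-1)L/2\le4A$. The number of missing calls is at most $c(r-1)+cA/L\le9cA/L\le\delta A$. ∎

#### 2) Linearizability

Let $Y(t)$ be the value of $M$ at time $t$, where time $0$ precedes all events. Let $t_0=0$. For $g\ge1$, let $t_g$ be the first time at which $Y\ge2^gN$, or $\infty$ if there is none.

**Lemma III.6.** *Both $Y(t)$ and every value computed in line 7 by time $t$ are at most the number of increments invoked by time $t$.*

*Proof.* We show by induction on $t$ that these values are at most the total weight of the flushes started by time $t$. Consider a term of the maximum in line 7, with tag $y_p$. Let $t'$ be the first time at which $Y=y_p$. By induction, $y_p$ is at most the weight of the flushes started by $t'$. Every flush with tag at least $y_p$ starts after $t'$, and every member of $S$ has started by $t$. So no flush is counted twice. ∎

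**Lemma III.7.** *Let $t'\le t$. Let $Q$ be the set of flushes that start after $t'$ and end by $t$. Let $U$ be the number of increments that are invoked after $t'$ and complete by $t$. Then*
$$Y(t')+w(Q)\le(1+3\delta)Y(t)\qquad\text{and}\qquad Y(t')+U\le kY(t).$$

*Proof.* Let $G=\mathrm{class}(Y(t))$. If $G\ge1$, then $n2^G\le\delta Y(t)$.

The first inequality is trivial when $Q$ is empty. Otherwise, take the flush in $Q$ whose final view $\sigma$ is latest. Let $S=\mathrm{calls}(\sigma)$, and let $x$ be the value this flush computes. In line 7, consider the smallest tag in $S$, and then the smallest tag in $S\cap Q$. This gives
$$x\ge w(S),\qquad x\ge Y(t')+w(S\cap Q).$$
By Lemma III.6, $x\le m$, so line 8 gives $x\le(1+\delta)Y(t)$.

For $0\le g\le G$, let $I_g$ be the part of $[t_g,t_{g+1})$ up to $\sigma$. A call in progress during $I_g$ has weight at most $2^g$. Its weight is exactly $2^g$, unless $g\ge1$ and its limit was determined before $t_g$. Each process has at most one such exceptional call for each $g$.

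Let $S_g$ be the set of calls of weight $2^g$ in $S$. Applying Lemma III.5 to each $I_g$ gives
$$w(Q\setminus S)\le\delta\sum_{g=0}^G2^g|S_g|+\delta n\sum_{g=1}^G2^g\le\delta x+2\delta^2Y(t).$$
Therefore
$$Y(t')+w(Q)\le\big((1+\delta)^2+2\delta^2\big)Y(t)\le(1+3\delta)Y(t).$$

Each process has at most $2^G-1$ increments that are complete at time $t$ but do not belong to an ended flush. These total at most $\delta Y(t)$. Every other increment counted in $U$ belongs to a flush in $Q$. The second inequality follows because $1+4\delta\le k$. ∎

**Lemma III.8 (Linearizability).** *Algorithm 1 is a linearizable $k$-multiplicative-accurate $m$-bounded counter.*

*Proof.* Linearize each *CounterRead* at its read of $M$. Linearize increments by going through the execution with two rules.

1. An increment that reaches its response without having been linearized is linearized there.
2. Whenever $Y$ rises above the number of linearized increments, linearize pending increments until the two numbers agree. Choose them in order of their response times, with those that never respond last.

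Rule 2 can be carried out by Lemma III.6. Let $v(t)$ be the number of increments linearized by time $t$. By construction, $Y(t)\le v(t)$.

Let $t'\le t$ be the last time at which rule 2 linearizes an increment that is not complete by $t$, or $0$ if there is none. Then $v(t')=Y(t')$. By the order used in rule 2, every increment invoked by $t'$ and complete by $t$ is linearized by $t'$. By the choice of $t'$, every increment linearized in $(t',t]$ is complete by $t$, and so was invoked after $t'$. Lemma III.7 now gives $v(t)\le kY(t)$. Thus a read at time $t$ returns a value in $[v(t)/k,\,v(t)]$. ∎

#### 3) Complexity analysis

**Lemma III.9.** *For every admissible choice of $c$ and $L$, the number of calls of Report is at most*
$$T=\min\{m,\ 5N(1+\mathrm{class}(m))\}=O(\Lambda).$$

*Proof.* There is at most one call per increment. Since $Y\le m$, every weight is $2^g$ for some $g\le\mathrm{class}(m)$.

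By Lemma III.7 with $t'=0$, the flushes that end before $t_{g+1}$ have total weight at most $2\cdot2^{g+1}N$. So at most $4N$ of them have weight $2^g$. By line 9, each process has at most one other flush of that weight. This gives at most $4N+n\le5N$ flushes of each weight.

Finally, $m\le\Lambda$ when $m\le n$, and $N(1+\mathrm{class}(m))=O(\Lambda)$ when $m>n$. ∎

**Theorem III.10.** *For every fixed $k>1$, there is a deterministic wait-free linearizable $m$-bounded $k$-multiplicative-accurate counter for $n$ processes that uses $O(\min\{n,\sqrt\Lambda\})$ registers and readable swap objects of unrestricted size.*

*Proof.* If $\Lambda>n^2$, use the exact counter with $n$ registers. Otherwise, take $T$ from Lemma III.9, $c=\lceil\sqrt T\rceil$ and $L=\lceil9c/\delta\rceil$. Correctness follows from Lemmas III.4 and III.8.

By Lemmas III.2 and III.3, at most $20T/c+1$ cells of *Log* are accessed. So the three arrays use $O(\sqrt\Lambda)$ objects. The max register uses $O(\log(m+1))$ registers. If $m\le n$, this is $O(\sqrt m)=O(\sqrt\Lambda)$. If $m>n$, it is $O(\log n+\Lambda/n)=O(\sqrt\Lambda)$, since $n\le\Lambda\le n^2$. ∎

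## IV. A Bounded $k$-multiplicative-accurate Counter from Registers

Swap was needed only in Lemma III.2, where a call that erases information also learns it. With registers, the same calls can erase the same information again and again. We limit this by writing to *Rel* only at every $h$-th level.

Let $h\ge4$ be an even integer with $h^3\ge9/\delta$. Set $L=h^3$ and $c=\lfloor\delta L/9\rfloor$. Make the cells of *Rel* registers, and replace line 17 by

```
17'    else if h divides j and lev(σ.Rel[a]) < j for some a then Rel[a].write(σ)
```

Definition III.1 is unchanged, although now only $\ell=0$ can occur. The next lemma replaces Lemma III.2. The other lemmas of Section III then hold with the same proofs.

**Lemma IV.1.** *If $\sigma$ is heavy and $d=\mathrm{lev}(\sigma)-b(\sigma)$, then $|\mathrm{busy}(\sigma)|\ge cd/(4h)$.*

*Proof.* Since $|\mathrm{busy}(\sigma)|\ge c$, we may assume $d\ge4h$. Define $j$, $b$ and $\pi_0,\dots,\pi_j$ as in Lemma III.2. By Definition III.1 and the maximality of $b$:

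(∗) No view of level greater than $b$ is seen in a cell of *Rel* or *Log* by both $\pi_i$ and $\pi_{i+2}$.

First consider *Log*. Let $e=\lfloor d/4\rfloor$ and $i_0=b+1+e$, so that $i_0+2e\le j$. The $e$ cells $Log[b+2],\dots,Log[i_0]$ only hold views with levels strictly between $b$ and $i_0$. By (∗), the views $\pi_{i_0+2},\pi_{i_0+4},\dots,\pi_{i_0+2e}$ together see $e^2$ distinct views in these cells, all stored after $\pi_{i_0}$. These have level less than $i_0$, so all were pending at $\pi_{i_0}$. Hence
$$|\mathrm{busy}(\sigma)|\ge e^2\ge d^2/64.\tag{2}$$

Next consider *Rel*. There are at least $\lfloor d/h\rfloor-1\ge d/(2h)$ multiples $i$ of $h$ with $b<i\le j-h$. For each of them, $\pi_i$ was written to *Log*, so it sees only views of level $i$ in *Rel*. Call a cell *spoiled at $i$* if one of $\pi_{i+1},\pi_{i+3},\dots,\pi_{i+h-1}$ sees a view of level at most $b$ there. Such a view is stored between $\pi_i$ and $\pi_{i+h}$, and it is pending at $\pi_{b+1}$.

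If at least $L/2$ cells are spoiled at every such $i$, then
$$|\mathrm{busy}(\sigma)|\ge\frac d{2h}\cdot\frac L2=\frac{dh^2}4.$$

Otherwise, for some $i$, at least $L/2$ cells are not spoiled. By (∗), in each of these cells $\pi_{i+3},\pi_{i+5},\dots,\pi_{i+h-1}$ see $h/2-1\ge h/4$ distinct views stored after $\pi_{i+1}$. The levels of these views are multiples of $h$ below $i+h$, hence at most $i$. So all were pending at $\pi_{i+1}$, and $|\mathrm{busy}(\sigma)|\ge h^4/8$. Taking the geometric mean with (2) gives $|\mathrm{busy}(\sigma)|\ge dh^2/23$.

Both cases suffice, because $c/(4h)\le h^2/36$. ∎

**Theorem IV.2.** *For every fixed $k>1$, there is a deterministic wait-free linearizable $m$-bounded $k$-multiplicative-accurate counter for $n$ processes that uses $O(\min\{n,\Lambda^{3/5}\})$ read/write registers of unrestricted size.*

*Proof.* If $\Lambda^{3/5}>n$, use the exact counter. Otherwise, take $T$ from Lemma III.9 and the least admissible $h\ge T^{1/5}$. By Lemmas IV.1 and III.3, the arrays use at most $2h^3+16hT/c+1=O(T^{3/5})$ registers. As before, $M$ uses $O(\sqrt\Lambda)$ more. ∎

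## V. A Lower Bound on the Space Complexity of $k$-multiplicative $m$-bounded Counters

The perturbation argument gains one covered object each time the count grows by a constant factor. We gain many, by dividing each such period into $D$ batches of increments. A batch that modifies only well-covered objects can be erased. Accuracy forbids erasing almost all batches, so a constant fraction of them must cover other objects.

Erasing a batch uses up covering processes, and we take their replacements from the erased batch itself. A replacement may know about that batch, so we do not use it until the next period. By then the count is much larger, and revealing the batch does no harm.

**Lemma V.1.** *Consider an obstruction-free linearizable $m$-bounded $k$-multiplicative-accurate counter for $n$ processes, implemented from $s\ge1$ historyless objects. Let $K=\lceil k^2\rceil$. If positive integers $D$ and $R$ satisfy*
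$$n\ge D(D+3s)+1\qquad\text{and}\qquad m\ge3D(D+s)(5K)^{R-1},$$
*then $DR<12Ks$.*

*Proof.* Set aside one process as the reader. We construct an execution of the others that has $R$ rounds, each consisting of $D$ batches. The *quota* of round $e$ is $w_e=(D+s)(5K)^{e-1}$.

Each object has a set of *guards*, initially empty, all of which cover it. An object becomes *saturated*, and remains so, when it first has at least $D$ guards. We maintain the following invariant: at the start of a round, every object has fewer than $2D$ guards, and every saturated object has at least $D$.

*Batches.* A process is *available* if it was not a guard at the start of the current round and has not yet been used in that round. A batch runs available processes alone, one after another. The running process finishes its pending increment, if any, and then repeatedly invokes new ones. We stop it, and move to the next process, in either of two situations.

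- It covers an unsaturated object. It is then a *recruit* for that object.
- It covers a saturated object that has no replacement yet in this batch. It is then the *replacement* for that object.

The batch ends as soon as it has $D$ recruits, or $w_e$ increments have been both invoked and completed in it. By obstruction-freedom, one of these happens.

In the first case the batch is *kept*, and its recruits become guards of the objects they cover.

In the second case the batch is *erased*. Let $W$ be the set of objects to which it applied nontrivial primitives. Each of them is saturated and has a replacement. We perform a *block update*: one guard of each object in $W$ takes one step and ceases to be a guard. The replacements for the objects in $W$ become guards at the end of the round. No other process of this batch becomes a guard.

*The construction can be carried out.* A saturated object has at least $D$ guards at the start of the round, or when it becomes saturated, and it loses at most one per batch. So every block update is possible, and all losses are made up at the end of the round. An object gains recruits as guards only while it is unsaturated, and at most $D$ per batch. So it gains fewer than $2D$ in the whole execution. This proves the invariant.

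A batch uses at most $D+s$ processes. A round therefore needs at most $2sD+D(D+s)\le n-1$ processes, including the initial guards.

A batch of round $e$ invokes at most $w_e+D+s\le2w_e$ increments. The number $V_e$ of increments invoked before round $e$ thus satisfies
$$V_e\le\frac{2Dw_e}{5K-1}\le\frac{Dw_e}{2K}.$$
The whole execution has at most $3Dw_R\le m$ increments.

*Fewer than $2s$ batches are kept.* Each kept batch turns $D$ recruits into guards, and each object gains fewer than $2D$ guards in this way.

*Every round has at least $D/(6K)$ kept batches.* Suppose that round $e$ has $\kappa$ kept batches. Let $\mathcal E$ be the execution up to the end of that round. Obtain $\mathcal E'$ from $\mathcal E$ by deleting the erased batches of round $e$ while retaining their block updates.

By induction over the batches, $\mathcal E'$ is an execution, and the objects have the same values in $\mathcal E$ and $\mathcal E'$ after each kept batch and each block update. Indeed, a kept batch uses processes that have not yet moved in the round, so it runs identically in both. A process in a block update was a guard at the start of the round or was recruited in a kept batch, so it applies the same primitive in both. The objects are historyless, so the resulting values agree. This process may receive different responses, but it takes no further step in the round.

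A solo *CounterRead* by the reader therefore returns the same value $x$ after $\mathcal E$ and after $\mathcal E'$. At least $(D-\kappa)w_e$ increments are complete in $\mathcal E$, and at most $V_e+2\kappa w_e$ are invoked in $\mathcal E'$. Hence
$$(D-\kappa)w_e\le kx\le K(V_e+2\kappa w_e)\le(D/2+2K\kappa)w_e.$$
This gives $\kappa\ge D/(4K+2)\ge D/(6K)$.

Summing over the rounds, $DR/(6K)<2s$. ∎

**Theorem V.2.** *For every fixed $k>1$ and all $n\ge2$ and $m\ge1$, every deterministic obstruction-free linearizable $m$-bounded $k$-multiplicative-accurate counter for $n$ processes from historyless objects uses $\Omega(\min\{n,\sqrt\Lambda\})$ objects.*

*Proof.* Let $s$ be the number of objects. A reader must notice another process's increment, so $s\ge1$. Put $Z=12Ks$ and $n'=\min\{n,m\}$, and let
$$D=\min\{Z,\lfloor n'/(4Z)\rfloor\},\qquad R=1+\lfloor\log_{5K}(m/n')\rfloor.$$

If $D=0$, then $Z>n'/4$. Otherwise, both $D(D+3s)+1$ and $3D(D+s)$ are at most $4ZD\le n'$. So Lemma V.1 applies and gives $DR<Z$. In particular $D<Z$, so $D=\lfloor n'/(4Z)\rfloor\ge n'/(8Z)$, and therefore $Z^2>n'R/8$.

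In both cases $s=\Omega(\min\{n',\sqrt{n'R}\})$. For $m\le n$, this is $\Omega(\sqrt m)=\Omega(\sqrt\Lambda)$. For $m>n$, we have $n'=n$ and $nR=\Theta(\Lambda)$. ∎

## VI. Discussion

For every fixed $k>1$, the space complexity of deterministic $m$-bounded $k$-multiplicative-accurate counters from historyless objects is $\Theta(\min\{n,\sqrt{n\log(1+m/n)}\})$. It is the same for obstruction-free and wait-free implementations. When $n^2\le m=2^{o(n)}$, any fixed relative error makes a counter asymptotically smaller than an exact one. When $m\ge n^2$ is polynomial in $n$, this saving is available with registers alone.

We have not determined the optimal number of read/write registers. For $m=n$ it lies between $\Omega(n^{1/2})$ and $O(n^{3/5})$, so it is open whether swap saves space for this object. Our algorithms also store entire histories. It would be interesting to know whether $o(n)$ objects still suffice when each holds only polylogarithmically many bits, or when increments must finish in polylogarithmically many steps.
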